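# Waiting Time for Anonymity Violation under a Bounded Number of State Attacks in Complete Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state attack tells an intruder whether the current state of a system lies in a fixed set. The verifier of Li and Hadjicostis decides whether $D$ such attacks can reveal the current state, given favorable events and arbitrary attack results. We ask how many events the intruder must wait for. We consider deterministic systems with $n$ states in which every event is always enabled and the initial state is completely unknown. With no attacks this is the synchronization problem, and with unlimited attacks it is the homing problem. In both cases the wait is at most cubic. We prove that, for every fixed $D\ge 3$, the worst-case wait is $\Theta(n^{2^D-D})$. If the events and attack instants must be fixed in advance, it is $\Theta(n^{2^{D-1}})$ among the systems where this is feasible. Granting $j<2^D$ spare attacks brings the exponent to the order of $2^D/(j+1)$. For the same class, verification takes polynomial time for fixed $D$ and is PSPACE-complete when $D$ is part of the input.

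**Index Terms.** Discrete event system, state attack, anonymity, synchronizing word, homing experiment.

## I. Introduction

An intruder that watches the events of a system may occasionally be able to probe its state as well. Li and Hadjicostis [1] model such a probe as a *state attack*, which reveals whether the current state belongs to a given set $X_A$. The intruder has $D$ attacks and chooses when to use them. Their verifier determines whether the intruder can thereby learn the current state, which violates current-state anonymity. The model charges for attacks but not for time. The only bound on time that follows from [1] is the size of the attack-observer, which has up to $(4D+2)2^n$ states for a system with $n$ states.

For complete deterministic automata with an unknown initial state, the two extreme budgets are classical. If $D=0$, the intruder needs a synchronizing word. Its worst-case length lies between $(n-1)^2$ [2] and $(n^3-n)/6$ [3], [4]; see [5], [6] for improvements of the leading constant. If $D$ is unlimited, the intruder performs a homing experiment, which has at most quadratic length for reduced machines [7], [8]. Outside this class, exponential lengths occur even at the extremes, for example with an arbitrary set of initial states [9] or with nondeterminism [10]. We therefore work inside the class, where a long wait can only be caused by the budget.

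Costly observations have been studied in fault diagnosis [11], in partially observable Markov decision processes [12], and in the scheduling of observation modes [13]. Those works compute strategies of least observation cost. To our knowledge, the worst-case length of a homing experiment with a bounded number of readings has not been determined. The contributions of this paper, all for the class above, are as follows.

1. For every fixed $D\ge3$, the worst-case waiting time is $\Theta(n^{2^D-D})$. The exponents for $D=3,4,5$ are thus $5,12,27$. The lower bound uses two events.
2. For preset plans, whose events and attack instants do not depend on attack results, the worst case is $\Theta(n^{2^{D-1}})$ for every fixed $D\ge 3$.
3. If $D$ attacks suffice and $D+j$ are available, with $j<2^D$, the worst-case exponent lies between $2^{D-1}/(j+1)$ and $2^{D+2}/(j+1)$.
4. Verification takes polynomial time for fixed $D$, whereas the general algorithm of [1] takes exponential time. The problem is PSPACE-complete for variable $D$. Under the strong exponential time hypothesis (SETH), the degree of the polynomial is at least $2^D-D$ for $D\ge2$.

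Several of our tools are known. Dimension bounds on the length of a shortest string go back to Schützenberger [14], and a triangular independence argument underlies [4]. Jansen and Pieterse [15] use low-degree polynomials in a similar way to bound the number of irredundant constraints. Our lower bounds start from the intersection of automata [16], [17]. The new steps are Lemma 4, which finds an affine space of equally useful first attacks, and Lemma 5, which shows that the resulting exponent is optimal.

## II. Preliminaries

Let $G=(X,E,\delta,X_0)$ be a finite automaton whose events are all observable, and let $n=|X|$.

**Definition 1.** (Complete deterministic system) We call $G$ a *complete deterministic system* if $X_0=X$ and $|\delta(x,e)|=1$ for all $x\in X$ and $e\in E$. □

From now on, "system" has this meaning. We write $xs$ for the state reached from $x$ under $s\in E^*$, and $Zs=\{xs\mid x\in Z\}$. Each system comes with a set $X_A$ of attacked states, whose indicator function is $\chi:X\to\{0,1\}$. An attack at state $x$ returns $\chi(x)$. We identify $\{0,1\}$ with the field $\mathbb F_2$.

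The *rank* of $G$ is $r=\min_{s\in E^*}|Xs|$.

**Theorem 1.** (Pin [3], Frankl [4]) Let $Z\subseteq X$. If $|Zs|<|Z|$ for some string $s$, then this holds for some $s$ of length at most $\binom{n-|Z|+2}{2}$. ■

Every set with more than $r$ states can be shrunk by some string. Repeated use of Theorem 1 therefore gives a string $u$ with
$$|Xu|=r,\qquad |u|\le (n^3-n)/6. \tag{1}$$

## III. Waiting Time under a Bounded Number of State Attacks

### A. Problem setup

Algorithm 1 of [1] marks states of the attack-observer by the following rules.

- A turn of the system is marked if its estimate is a singleton, or if some event leads to a marked state.
- A turn of the intruder is marked if attacking or not attacking leads to a marked state.
- A pending attack is marked if all its possible results lead to marked states.

The verifier is nonempty when the initial state gets marked. A derivation of that mark is a tree of the following kind.

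**Definition 2.** (Plan) A *plan* for a nonempty set $Z\subseteq X$ is a finite tree that begins with a string $s\in E^*$ and then does one of two things:

1. it stops, which is allowed only if $|Zs|=1$;
2. it attacks, and continues with a plan for each nonempty set among $Zs\cap X_A$ and $Zs\setminus X_A$.

Its *cost* is the largest number of attacks on a branch. Its *duration* is the largest number of events on a branch. It is *preset* if all branches have the same events and attack instants. □

A second attack with no intervening event repeats the first result and can be deleted. Plans thus respect the alternation of turns in [1], and the verifier is nonempty exactly when $X$ has a plan of cost at most $D$. Throughout, we follow this verifier in quantifying universally over all attack results. The attack-enforced property of [1], which also quantifies over events, is not considered.

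**Problem 1.** If the verifier is nonempty, how long can the shortest plan of cost at most $D$ be?

**Problem 2.** How much time do additional attacks save?

### B. Problem formulation

**Definition 3.** (Waiting time) Let $w_D(G)$ be the least duration of a plan for $X$ of cost at most $D$, with $w_D(G)=\infty$ if there is none. Define $w_D^{\rm pre}(G)$ in the same way using preset plans. With maxima over systems of at most $n$ states, let
$$W_D(n)=\max\{w_D(G)\mid w_D(G)<\infty\},$$
$$W^{\rm pre}_D(n)=\max\{w^{\rm pre}_D(G)\mid w^{\rm pre}_D(G)<\infty\},$$
$$W_{D,j}(n)=\max\{w_{D+j}(G)\mid w_D(G)<\infty\}.$$
□

**Lemma 1.** (Restriction) A plan for $Z$ yields a plan for every nonempty $Z'\subseteq Z$, with no larger cost or duration. A preset plan remains preset.

*Proof:* Run the plan from $Z'$ and delete the branches of attack results that have become impossible. By completeness, no event empties an estimate. Each remaining final estimate is a nonempty subset of a singleton. ■

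**Definition 4.** (Tokens, configurations, and patterns) Fix a string $u$ with $|Xu|=r$, and write $S=Xu=\{x_1,\dots,x_r\}$. The elements of $I=\{1,\dots,r\}$ are *tokens*. A *configuration* is a tuple $\mathbf y=(x_1s,\dots,x_rs)$ with $s\in E^*$. Its *pattern* is $\chi(\mathbf y)=(\chi(y_1),\dots,\chi(y_r))$. The set of patterns of all configurations is $R\subseteq\mathbb F_2^r$. For $T\subseteq I$, $q\in\mathbb F_2^r$, and $\sigma\in\mathbb F_2$, let
$$T_{q,\sigma}=\{i\in T\mid q_i=\sigma\}.$$
□

**Definition 5.** (Pattern tree) A *pattern tree* is a binary tree whose internal nodes are labeled by elements of $R$. At a node labeled $q$, token $i$ follows edge $q_i$. The tree *identifies* $T\subseteq I$ if the tokens of $T$ reach distinct leaves. The least depth of such a tree is $\operatorname{dep}(T)$, which is $\infty$ if no such tree exists. □

Note that $\operatorname{dep}(T)\le d$ implies $|T|\le2^d$. The first two parts of the next lemma are standard properties of images of minimum size.

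**Lemma 2.** (Reduction to tokens)

1. The entries of a configuration are distinct.
2. Every configuration can be reached from every other.
3. $w_D(G)<\infty$ if and only if $\operatorname{dep}(I)\le D$.

*Proof:* Part 1 follows from the minimality of $r$.

For any $s$, the set $Ssu$ is contained in $Xu=S$ and has $r$ elements. Thus $su$ permutes $S$, and some positive power of $su$ fixes $S$ pointwise. Every configuration therefore leads back to $(x_1,\dots,x_r)$, which proves part 2. We turn to part 3.

(If) Apply $u$ and follow a pattern tree that identifies $I$. At a node labeled $q$, move to a configuration with pattern $q$ and attack. At a leaf the token is known, and hence so is the current state.

(Only if) Restrict the plan to $S$. At each instant the estimate is $\{y_i\mid i\in T\}$, where $\mathbf y$ is the current configuration and $T$ is the set of tokens consistent with the results so far. By part 1, the plan can stop only when $|T|=1$. The patterns at its attacks thus form a tree of depth at most $D$ that identifies $I$. ■

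**Remark 1.** The intruder need not control the events in order to succeed. Suppose they are drawn independently from a fixed distribution of full support. With probability one, $u$ eventually occurs, and by Lemma 2(2) every configuration then occurs infinitely often. A passive intruder can therefore follow any pattern tree. The number $w_D(G)$ is the time needed when the events are as favorable as possible, or when the intruder supplies them.

## IV. Synthesis of Short Plans

We first show that a condition of low degree on the pattern can be met quickly, if it can be met at all.

**Lemma 3.** (Reaching a polynomial condition) Let $P\in\mathbb F_2[z_1,\dots,z_r]$ have degree at most $k$, and suppose that $P(p)=1$ for some $p\in R$. For every configuration $\mathbf y$, there is a string $s$ with $P(\chi(\mathbf ys))=1$ and
$$|s|\le\sum_{i=1}^k\binom ni\le n^k.$$

*Proof:* We may take $P$ to be multilinear. By Lemma 2(2), a string $s$ with $P(\chi(\mathbf ys))=1$ exists. Let $s=e_1\cdots e_\ell$ be a shortest one.

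Introduce a variable $\xi_x$ for each $x\in X$. For $0\le i\le\ell$, write $\mathbf ye_1\cdots e_i=(y^i_1,\dots,y^i_r)$ and put
$$P_i=P(\xi_{y^i_1},\dots,\xi_{y^i_r}).$$
For $0\le j\le\ell$, define $c_j\in\mathbb F_2^X$ by $c_j(x)=\chi(xe_{j+1}\cdots e_\ell)$. Then
$$P_i(c_j)=P\big(\chi(\mathbf y\,e_1\cdots e_i\,e_{j+1}\cdots e_\ell)\big).$$
This equals $1$ for $i=j$. It equals $0$ for $i<j$, because $s$ is shortest. The matrix $(P_i(c_j))$ is triangular and nonsingular, so $P_0,\dots,P_\ell$ are linearly independent. They are multilinear polynomials of degree at most $k$ in $n$ variables, whence $\ell+1\le\sum_{i=0}^k\binom ni$. ■

In particular, let $p\in R$ and $K\subseteq I$. Taking $P=\prod_{i\in K}(z_i+p_i+1)$ gives the following fact.

> $(\ast)$ From any configuration, a pattern that agrees with $p$ on $K$ can be reached within $n^{|K|}$ events.

Reproducing the root pattern of a tree of depth $d$ in this way takes up to $n^{2^d}$ events. However, the intruder does not need that exact pattern. It may instead learn the sum modulo 2 of the first answer and any selection of later answers. It can then follow the original tree and deduce one answer without an attack.

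**Lemma 4.** (Exchange of the first attack) Let $d\ge1$, and let $T\subseteq I$ be nonempty with $\operatorname{dep}(T)\le d$. There is a polynomial $P$ over $\mathbb F_2$, of degree at most $2^d-d$, such that

1. $P(p)=1$ for some $p\in R$;
2. if $P(q)=1$, then $\operatorname{dep}(T_{q,\sigma})\le d-1$ for both $\sigma\in\mathbb F_2$.

*Proof:* Take a tree of depth at most $d$ that identifies $T$. Extend it with arbitrary labels from $R$ until every leaf has depth $d$, and let $p$ be its root label. Each token $i\in T$ follows a path $(\beta_1(i),\dots,\beta_d(i))\in\mathbb F_2^d$, and these paths are distinct. Regard each $\beta_t$ as a vector in $\mathbb F_2^T$. Then $\beta_1=p|_T$. Put
$$H=\operatorname{span}(\mathbf 1,\beta_2,\dots,\beta_d)\subseteq\mathbb F_2^T .$$

Consider the matrix with one row $(1,b_2,\dots,b_d)$ for each $b\in\mathbb F_2^d$. It has rank $d$. Deleting the $2^d-|T|$ rows that do not correspond to paths of tokens in $T$ leaves a matrix with column space $H$. Each deletion lowers the rank by at most one, so
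$$|T|-\dim H\le |T|-\big(d-(2^d-|T|)\big)=2^d-d.$$
The coset $\beta_1+H$ is therefore defined by at most $2^d-d$ affine equations $\lambda(z)=0$. Let $P$ be the product of the corresponding factors $1+\lambda(z)$. Then $P(q)=1$ exactly when $q|_T\in\beta_1+H$. In particular, $P(p)=1$.

Now suppose that $P(q)=1$. Then
$$q|_T=\gamma_0\mathbf 1+\sum_{t=1}^d\gamma_t\beta_t,\qquad \gamma_1=1 .$$
Let $\tau\ge1$ be the largest index with $\gamma_\tau=1$. Every $i\in T_{q,\sigma}$ satisfies
$$\beta_\tau(i)=\sigma+\gamma_0+\sum_{1\le t<\tau}\gamma_t\beta_t(i).$$
Hence, at each node of depth $\tau-1$, all arriving tokens of $T_{q,\sigma}$ take the same edge. Replace each such node by the subtree at the end of that edge. The new tree has depth $d-1$ and identifies $T_{q,\sigma}$. ■

**Example 1.** Let $d=2$, and name four tokens by their paths $00,01,10,11$. The coset consists of $0011$, $1100$, $0110$, and $1001$. Its indicator is $(z_{00}+z_{10})(z_{01}+z_{11})$, of degree $2^2-2$. △

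**Theorem 2.** (Upper bound) If $w_D(G)<\infty$, then
$$w_D(G)\le\frac{n^3-n}{6}+\sum_{d=1}^{D}n^{2^d-d}.$$

*Proof:* Apply a string $u$ satisfying (1). We maintain the set $T$ of tokens consistent with the results, together with the invariant $\operatorname{dep}(T)\le d$, where $d$ is the number of attacks left. By Lemma 2, the invariant holds initially with $T=I$ and $d=D$.

If $|T|=1$, stop. Otherwise $d\ge1$, and Lemma 4 supplies a polynomial $P$. By Lemma 3, a pattern $q$ with $P(q)=1$ can be reached within $n^{2^d-d}$ events. Attack there. For either result $\sigma$, the invariant holds for $T_{q,\sigma}$ and $d-1$. Summing over $d$ gives the bound. ■

## V. Systems That Attain the Bound

The next system forces the first attack to take place when $2^D-D$ given automata all accept.

**Definition 6.** (Anchored system) Let $D\ge2$. The *anchors* are the following $D$ strings in $\{0,1\}^D$:
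$$0^D\qquad\text{and}\qquad 0^t10^{D-t-1}\quad(1\le t\le D-1).$$
For each $b\in\{0,1\}^D$, let $M_b$ be a complete deterministic finite automaton over a common nonempty alphabet $\Sigma$, with state set $Z_b$ and initial state $x_b$. For an anchor, $M_b$ has a single state, which is accepting. The other $2^D-D$ automata are arbitrary. List the binary strings of lengths $1,\dots,D-1$ as $v_1,\dots,v_C$, where $C=2^D-2$.

The system $G^\star$ is defined as follows.

1. It has one component for each $b$, consisting of $Z_b$ and new states $(b,1),\dots,(b,C)$. The components are disjoint.
2. Its event set is $\Sigma\cup\{\#\}$.
3. An event of $\Sigma$ acts on $Z_b$ as in $M_b$, and sends each $(b,c)$ to $x_b$.
4. The event $\#$ sends all of $Z_b$ to $(b,1)$, and sends $(b,c)$ to $(b,\min\{c+1,C\})$.
5. For $x\in Z_b$, we set $\chi(x)=b_1$ if $x$ is accepting, and $\chi(x)=1-b_1$ otherwise.
6. We set $\chi(b,c)=1$ exactly when $v_c1$ is a prefix of $b$. □

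**Lemma 5.** (Forced first attack) We have $w_D(G^\star)<\infty$ if and only if all the automata $M_b$ accept a common string. In that case, $w_D(G^\star)$ is at least the length of a shortest common string.

*Proof:* No transition leaves a component. For $e\in\Sigma$, the string $u=\#e$ sends all of component $b$ to $x_b$. The rank is therefore $2^D$, and we may name the tokens by the strings $b$. There are two kinds of configurations:

- *computing* configurations $(x_bs)_b$, with $s\in\Sigma^*$;
- *display* configurations $((b,c))_b$, one for each $v_c$.

(If) Let $s$ be accepted by all the automata. Label the root of a tree by the pattern of $(x_bs)_b$, which gives token $b$ the result $b_1$. Label the node with address $v_c$ by the display pattern of $v_c$, which gives every token with prefix $v_c$ its next bit. This tree has depth $D$ and identifies all tokens, so Lemma 2 applies.

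(Only if) Restrict a plan of cost at most $D$ to $S$. It identifies $2^D$ tokens, so its first attack gives result $1$ to exactly half of them. A display pattern has at most $2^{D-2}$ ones. The first attack thus occurs at a computing configuration $(x_bs)_b$. Here $s$ can be taken to be a suffix of the events before that attack, so $|s|$ is at most the duration.

Follow token $0^D$, which has result $0$ in every configuration. The anchor $0^t10^{D-t-1}$ has result $1$ only in the display configuration of $0^t$. Token $0^D$ must be separated from all $D-1$ of these anchors. The remaining $D-1$ attacks on its branch must therefore occur at the displays of $0,00,\dots,0^{D-1}$, in some order.

At each of these displays, every token with $b_1=1$ also has result $0$. Such a token can be separated from $0^D$ only by the first attack, where its result must be $1$. These tokens already make up half of all tokens, so every other token has result $0$ at the first attack. Thus $\chi(x_bs)=b_1$ for all $b$, which means that every $M_b$ accepts $s$. ■

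**Theorem 3.** (Worst-case waiting time) For every fixed $D\ge3$,
$$W_D(n)=\Theta\big(n^{2^D-D}\big).$$
The lower bound holds for systems with two events.

*Proof:* Put $k=2^D-D\ge5$. Theorem 2 gives the upper bound.

For the lower bound, let $m=\lfloor n/2^{D+2}\rfloor$. For large $n$, the prime number theorem gives $k$ distinct primes $m_b\in[m,2m]$, one for each string $b$ that is not an anchor. Let $\Sigma=\{a\}$, and let $M_b$ be a cycle of length $m_b$ that accepts $a^t$ exactly when $m_b$ divides $t+1$. For large $n$, the system $G^\star$ has at most $2^D(2m+2^D)\le n$ states. By Lemma 5,
$$m^k-1\le\prod_b m_b-1\le w_D(G^\star)<\infty .$$
■

**Example 2.** For $D=3$, the anchors are $000$, $010$, and $001$. Give the other five tokens cycles of lengths $53,59,61,67,71$. The system has $362$ states. Three attacks can reveal its state, but every such plan lasts more than $9\times10^8$ events. △

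**Remark 2.** For $D\le2$, Theorem 2 gives $W_D(n)=O(n^3)$, and the automata of [2] with $X_A=\emptyset$ give $W_D(n)\ge(n-1)^2$. We do not close this gap, which for $D=0$ is Černý's problem.

## VI. Preset Plans and Spare Attacks

Both lower bounds in this section come from one family.

**Definition 7.** (Cycle system) Given distinct primes $m_1,\dots,m_r$, take the states $(i,t)$ with $i\in\mathbb Z_r$ and $t\in\mathbb Z_{m_i}$. The event $a$ sends $(i,t)$ to $(i,t+1)$, and the event $\#$ sends it to $(i+1,0)$. Let $X_A=\{(i,-1)\mid i\in\mathbb Z_r\}$. □

This system is strongly connected and has rank $r$, with $u=\#$. Start from $S$ and apply a string whose final block of $a$'s has length $t\ge0$. The token then in cycle $i$ has result $1$ exactly when $m_i$ divides $t+1$. In particular, $R=\mathbb F_2^r$.

The next proof uses the usual adversary for search with questions of bounded size; see [18] for that search problem.

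**Lemma 6.** Let $D\ge1$, $j\ge0$, and $k=\lceil2^{D-1}/(j+1)\rceil$. A cycle system $G$ with $r=2^D$ primes, all at least $m$, satisfies
$$w_D^{\rm pre}(G)<\infty,\qquad w_{D+j}(G)\ge m^k-1.$$

*Proof:* Number the tokens in binary. Each of the $D$ bit positions defines a pattern in $R$. Applying $u$ and attacking at these patterns in turn gives a preset plan.

Suppose that a plan of cost at most $D+j$ has duration less than $m^k-1$, and restrict it to $S$. At every instant $t+1<m^k$, so at most $k-1$ tokens have result $1$. Follow the branch whose results are all $0$. Throughout its first $j+1$ attacks, the number of remaining tokens is at least
$$2^D-(j+1)(k-1)>2^{D-1}.$$
The plan cannot stop during this stage, and the remaining $D-1$ attacks cannot identify that many tokens. This is a contradiction. ■

**Theorem 4.** (Preset plans) For every fixed $D\ge3$,
$$W_D^{\rm pre}(n)=\Theta\big(n^{2^{D-1}}\big).$$
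The lower bound holds for strongly connected systems with two events.

*Proof:* For the lower bound, apply Lemma 6 with $j=0$ and primes in $[m,2m]$, where $m=\lfloor n/2^{D+1}\rfloor$. Then use $w_D^{\rm pre}\ge w_D$.

For the upper bound, choose $u$ as in (1). A preset plan restricted to $S$ gives patterns $p^1,\dots,p^d\in R$, with $d\le D$, that jointly separate all tokens. Apply $u$ and replace these patterns one at a time, as follows.

At step $t$, group the tokens that agree on all current patterns other than $p^t$. Since $p^t$ separates each group, a group has at most two tokens. There are at most $r/2\le2^{D-1}$ groups $\{i,i'\}$ of size two. Let $P$ be the product of $z_i+z_{i'}$ over these groups. Then $P(p^t)=1$.

By Lemma 3, a pattern $q$ with $P(q)=1$ can be reached within $n^{2^{D-1}}$ events. Attack there, and replace $p^t$ by $q$. The patterns still separate all tokens.

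No choice depends on an attack result, so the plan is preset. Its duration is at most $(n^3-n)/6+Dn^{2^{D-1}}$, and $2^{D-1}\ge4$. ■

On a given system, preset plans are never faster than general plans. The exponent in Theorem 4 is smaller because the slowest systems of Theorem 3 have no preset plan of cost $D$.

**Theorem 5.** (Spare attacks) For fixed $D\ge1$ and $j\ge0$,
$$W_{D,j}(n)=\Omega\big(n^{\lceil2^{D-1}/(j+1)\rceil}\big),\qquad W_{D,j}(n)=O\big(n^3+n^{2\lceil2^D/(j+1)\rceil}\big).$$

*Proof:* The lower bound follows from Lemma 6, with primes chosen as in Theorem 4.

For the upper bound, put $h=\lceil2^D/(j+1)\rceil$. Apply a string $u$ satisfying (1), and fix a tree of depth at most $D$ that identifies $I$. Maintain the set $T$ of consistent tokens and a node through which all tokens of $T$ pass. Initially these are $I$ and the root.

While $|T|>1$, the node is internal. Let $p$ be its label. Choose a set $K$ consisting of $\min\{h,|T_{p,\sigma}|\}$ tokens from $T_{p,\sigma}$ for each $\sigma\in\mathbb F_2$. By $(\ast)$, a pattern that agrees with $p$ on $K$ can be reached within $n^{2h}$ events. Attack there. A result $\sigma$ eliminates all of $K\cap T_{p,1-\sigma}$, and there are two cases.

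1. If $|T_{p,1-\sigma}|\le h$, all surviving tokens lie in $T_{p,\sigma}$. Move to child $\sigma$ of the node. This happens at most $D$ times.
2. Otherwise, at least $h$ tokens are eliminated. Stay at the node. This happens at most $(2^D-1)/h<j+1$ times.

The cost is at most $D+j$, and the duration is at most $(n^3-n)/6+(D+j)n^{2h}$. ■

**Remark 3.** (Opacity) In [1], opacity is handled by replacing the stopping condition $|Z|=1$ with $Z\subseteq X_S$, where $X_S$ is the set of secret states. No polynomial bound survives this change. Take a cycle system with $r$ primes in $[m,2m]$ and $X_S=X_A$. The string $\#a^{m_1\cdots m_r-1}$ violates opacity without any attack. However, every plan of cost at most $D$, restricted to $S$, has a branch that retains at least $r/2^D$ tokens. These must all end in $X_S$, which takes at least $m^{r/2^D}-1$ events. Here $n\le2mr$, and the constant $r$ is arbitrary.

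## VII. Verification of Anonymity Violation

Lemma 2 allows verification without constructing the attack-observer.

**Algorithm 1.** Verification for a complete deterministic system.

*Input:* $G$, $X_A$, and $D$. *Output:* whether $w_D(G)<\infty$.

1. Set $S=X$. While some string merges two states of $S$, replace $S$ by its image under a shortest such string.
2. If $|S|>2^D$, return "no".
3. Explore the configurations reachable from $S$ and collect their patterns in $R$.
4. Set $\operatorname{dep}(T)=0$ for $|T|\le1$. For larger $T\subseteq I$, in order of size, compute
$$\operatorname{dep}(T)=1+\min_q\max_\sigma\operatorname{dep}(T_{q,\sigma}),$$
where $q$ ranges over the patterns in $R$ that are not constant on $T$, and $\min\emptyset=\infty$.
5. Return whether $\operatorname{dep}(I)\le D$.

**Complexity Analysis 1.** Step 1 is the usual greedy compression [19]. It ends with an image of $X$ that no string shrinks, so $|S|=r$. A breadth-first search on pairs of states takes $O(|E|n^2)$ time. At most $n$ strings, each of length at most $n^2$, are then applied in $O(n^4)$ total time. Step 3 visits at most $n^{2^D}$ configurations, and the cost of Step 4 is bounded by a function of $D$. For fixed $D\ge1$, the total is $O(n^4+|E|n^{2^D})$.

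Recall that SETH asserts that, for every $\eta>0$, there is a clause width for which satisfiability of CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 6.** (Complexity of verification) Consider deciding whether $w_D(G)<\infty$ for a complete deterministic system $G$.

1. For fixed $D\ge1$, this can be done in time $O(n^4+|E|n^{2^D})$.
2. If $D$ is part of the input, the problem is PSPACE-complete.
3. For fixed $D\ge2$ and $\epsilon>0$, it cannot be done in time $O(n^{2^D-D-\epsilon})$ unless SETH fails, even if $|E|$ depends only on $D$.

*Proof:* Part 1 follows from Lemma 2 and the analysis above.

For part 2, first compute $S$ by Step 1. A tree that identifies $I$ can be pruned to have $r-1$ internal nodes without increasing its depth. Guess such a tree and check that it has depth at most $D$ and identifies $I$. Verify each label by guessing a path through the configurations, one event at a time. This uses nondeterministic polynomial space, so Savitch's theorem gives membership in PSPACE.

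Deciding whether a given list of deterministic finite automata accepts a common string is PSPACE-complete [16]. For a list of $k$ automata, take the least $D\ge2$ with $2^D-D\ge k$, and pad the list with automata that accept everything. Since $2^D=O(k)$, the system $G^\star$ has polynomial size. Lemma 5 completes the reduction.

For part 3, put $k=2^D-D$. We use the known reduction from satisfiability to the intersection of $k$ automata; see [17]. Split the $N$ variables of a formula with $L$ clauses into $k$ blocks of size at most $\lceil N/k\rceil$. An input string consists of an assignment followed by one block index for each clause. Automaton $i$ stores its position in the string and the values of block $i$. It checks the format, and checks that every clause with index $i$ is satisfied by a literal from that block.

A common string exists exactly when the formula is satisfiable. The resulting system $G^\star$ has $n=O(2^{N/k}(N+L))$ states and at most $k+3$ events. By Lemma 5, an $O(n^{k-\epsilon})$ algorithm would decide satisfiability in time $2^{(1-\epsilon/k)N}\operatorname{poly}(N,L)$ for every clause width, contradicting SETH. ■

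## VIII. Conclusions

For complete deterministic systems with an unknown initial state, a bound on the number of state attacks can force much longer waits than either synchronization or homing requires. For fixed $D\ge3$, the worst-case exponent is exactly $2^D-D$ for general plans and $2^{D-1}$ for preset plans. With $j<2^D$ spare attacks, it is of order $2^D/(j+1)$.

Several questions remain. The exact exponent with spare attacks is not determined here. For strongly connected systems and general plans, our results place the exponent between $2^{D-1}$ and $2^D-D$. It would also be of interest to treat attacks with more than two results, since the degree count in Lemma 4 relies on the field $\mathbb F_2$.

## References

[1] X. Li and C. N. Hadjicostis, "Synthesis of state-attack strategies for anonymity and opacity violation in discrete event systems," arXiv:2510.22657, 2025.

[2] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Matematicko-fyzikálny Časopis*, vol. 14, 1964.

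[3] J.-É. Pin, "On two combinatorial problems arising from automata theory," *Annals of Discrete Mathematics*, vol. 17, 1983.

[4] P. Frankl, "An extremal problem for two families of sets," *European Journal of Combinatorics*, vol. 3, 1982.

[5] M. V. Volkov, "List of results on the Černý conjecture and reset thresholds for synchronizing automata," arXiv:2508.15655, 2025.

[6] "An asymptotic bound of $0.111n^3$ for the reset thresholds of synchronizing automata," arXiv:2612.32328, 2026.

[7] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956.

[8] T. N. Hibbard, "Least upper bounds on minimal terminal state experiments for two classes of sequential machines," *Journal of the ACM*, vol. 8, 1961.

[9] V. Vorel, "Subset synchronization and careful synchronization of binary finite automata," *International Journal of Foundations of Computer Science*, vol. 27, 2016.

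[10] N. Kushik, K. El-Fakih, and N. Yevtushenko, "Preset and adaptive homing experiments for nondeterministic finite state machines," in *Proc. CIAA*, 2011.

[11] F. Cassez and S. Tripakis, "Fault diagnosis with dynamic observers," arXiv:1004.2810, 2010.

[12] N. Bertrand and B. Genest, "Minimal disclosure in partially observable Markov decision processes," in *Proc. FSTTCS*, 2011.

[13] E. Tesařová, M. Svoreňová, J. Barnat, and I. Černá, "Optimal observation mode scheduling for systems under temporal constraints," arXiv:1602.08260, 2016.

[14] M.-P. Schützenberger, "On the definition of a family of automata," *Information and Control*, vol. 4, 1961.

[15] B. M. P. Jansen and A. Pieterse, "Optimal sparsification for some binary CSPs using low-degree polynomials," arXiv:1606.03233, 2016.

[16] D. Kozen, "Lower bounds for natural proof systems," in *Proc. FOCS*, 1977.

[17] M. Wehar, *On the Complexity of Intersection Non-Emptiness Problems*, Ph.D. dissertation, University at Buffalo, 2016.

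[18] G. Katona, "On separating systems of a finite set," *Journal of Combinatorial Theory*, vol. 1, 1966.

[19] D. Eppstein, "Reset sequences for monotonic automata," *SIAM Journal on Computing*, vol. 19, 1990.
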